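# A Short Soundness Proof for the Logic for Hyper-triple Composition, with Four Corrections

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Logic for Hyper-triple Composition (LHC) of D'Osualdo, Farzan and Dreyer combines judgments that relate different numbers of program runs. Its published soundness proof justifies each way of combining judgments separately. We show that six of these rules, covering conjunction, projection and four forms of reindexing, follow from one transfer lemma whose proof takes a few lines. This gives a short, self-contained soundness proof for all primitive rules of LHC. The printed system needs four small corrections, and we give a counterexample for each. They concern a missing inverse, an empty family of loops, side conditions on infinite sets of indices, and the return value of a sequence.

## 1 Introduction

Determinism, commutativity and associativity are statements about several executions at once. They are examples of *hypersafety* properties [Clarkson and Schneider 2008]. Relational program logics express them by *hyper-triples*

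$$\{P\}\ [1:t_1,\dots,n:t_n]\ \{Q\},$$

which say that terminating runs of $t_1,\dots,t_n$ from stores related by $P$ have results related by $Q$.

In earlier relational logics the arity $n$ is fixed throughout a derivation. D'Osualdo, Farzan and Dreyer [2022], henceforth DFD, removed this restriction. Their logic LHC has rules that conjoin overlapping hyper-triples, delete components, and rename or identify components. Their main result is that LHC is sound.

These rules have different side conditions, and DFD prove each by a separate argument. Yet the arguments have a common task.

**Example 1.1.** The merging rule passes from a fact about $[1:t,\,2:t]$ to a fact about $[1:t]$. The projection rule passes from a fact about $[1:t,\,2:t']$ to a fact about $[1:t]$. In both cases we are given an outcome $a$ of $t$ and need a pair of outcomes to which the premise applies. For merging we take $(a,a)$. For projection we take $(a,b)$, where $b$ is any outcome of $t'$.

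We carry out this construction once, for an arbitrary pattern of copied and chosen outcomes, and read off six rules of LHC. A distributive law for products handles nesting and the rules for sequences, conditionals and assignments. Together with short arguments for the remaining rules, this proves the soundness of every primitive rule (Theorem 5.1). As in DFD, programs may be nondeterministic or divergent, expressions may have side effects, and assertions are semantic predicates.

The theorem concerns LHC with four corrections, marked (C1)–(C4) below. Read literally, the printed system is unsound at each of these points.

The paper is organized as follows:

- Section 2 explains the idea.
- Sections 3 and 4 give the model and the rules.
- Section 5 proves soundness. It also recovers DFD's completeness theorem, relative to Hoare logic and valid entailments between assertions.
- Section 6 justifies the corrections and compares the two soundness proofs. Sections 7 and 8 cover related and future work.

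Appendix A treats DFD's derived rules.

## 2 Overview of the Proof

The components of a hyper-triple do not interact. Their joint outcomes therefore form a Cartesian product, and a weakest precondition says that this product is contained in the postcondition.

Membership in a product can be checked one coordinate at a time. Suppose every outcome of $[1:t,\,2:t,\,3:t']$ from the stores $(s,s,\sigma)$ satisfies $Q$, and $t'$ has an outcome $b$ from $\sigma$. Then $Q(a,a,b)$ holds for every outcome $a$ of $t$ from $s$. The transfer lemma states this in general. A map $\pi$ records which outcomes are copied, and a set $K$ records where outcomes are chosen.

We also regard every unused index as running an *idle* program, which has exactly one outcome. Adding a component to a judgment then amounts to projecting out an idle one. This is why the conjunction rule follows from the same lemma as the projection rule, and why it needs no termination hypothesis.

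## 3 Preliminaries

Indices range over $\mathbb N$, and bold letters denote families indexed by $\mathbb N$. The family $\mathbf a[k:x]$ is $\mathbf a$ with its entry at $k$ replaced by $x$. The family $\mathbf a[K\leftarrow\mathbf b]$ agrees with $\mathbf b$ on $K$ and with $\mathbf a$ elsewhere.

The *support* $\mathrm{supp}(\mathbf a)$ is the set of indices whose entry is not $\bot$. We write $[i:a_i]_{i\in I}$ for a family with finite support $I$, and $\mathbf a|_K$ for $\mathbf a$ with all entries outside $K$ set to $\bot$. The union $\mathbf a+\mathbf b$ is defined when the two families agree on their common support. The disjoint union $\mathbf a\cdot\mathbf b$ is defined when their supports are disjoint.

A *reindexing* is a map $\pi:\mathbb N\to\mathbb N$. The reindexing $j\mapsto i$ sends $j$ to $i$ and fixes all other indices.

### 3.1 Hyper-programs

Values are integers, and a store maps program variables to values. Terms are

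$$t,g,e ::= v \mid x \mid * \mid e\oplus e \mid \mathtt{skip} \mid x:=e \mid t;t \mid \mathtt{if}\ g\ \mathtt{then}\ t\ \mathtt{else}\ t \mid \mathtt{while}\ g\ \mathtt{do}\ t,$$

where $\oplus$ ranges over total binary operations. An *outcome* is a pair consisting of a return value (an integer or $\bot$) and a store. The sets $[\![t]\!]s$ of outcomes of terminating runs are the least sets satisfying these clauses:

- $[\![v]\!]s=\{(v,s)\}$, $\ [\![x]\!]s=\{(s(x),s)\}$, and $[\![*]\!]s=[\![\mathtt{skip}]\!]s=\mathbb Z\times\{s\}$.
- $[\![e_1\oplus e_2]\!]s$ consists of the pairs $(v_1\oplus v_2,s_2)$ with $(v_1,s_1)\in[\![e_1]\!]s$ and $(v_2,s_2)\in[\![e_2]\!]s_1$.
- $[\![x:=e]\!]s$ consists of the pairs $(v,s'[x:v])$ with $(v,s')\in[\![e]\!]s$.
- $[\![t;t']\!]s$ is the union of $[\![t']\!]s'$ over $(v,s')\in[\![t]\!]s$. Thus a sequence returns the value of its second term. **(C1)**
- $[\![\mathtt{if}\ g\ \mathtt{then}\ t\ \mathtt{else}\ t']\!]s$ is the union, over $(b,s')\in[\![g]\!]s$, of $[\![t]\!]s'$ if $b\ne0$ and of $[\![t']\!]s'$ if $b=0$.
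- For $w=\mathtt{while}\ g\ \mathtt{do}\ t$, we have $[\![w]\!]s=[\![\mathtt{if}\ g\ \mathtt{then}\ (t;w)\ \mathtt{else}\ \mathtt{skip}]\!]s$.

A run of $t$ changes only variables in the finite set $\mathrm{mods}(t)$ of variables that $t$ assigns.

A *hyper-term* $\mathbf t$ is a finitely supported family of terms, and a *hyper-store* $\mathbf s$ is a family of stores. A *hyper-outcome* $\mathbf o=(\mathbf r,\mathbf s)$ is a family of outcomes whose return values $\mathbf r$ have finite support. We treat $\bot$ as the idle program by setting $[\![\bot]\!]s=\{(\bot,s)\}$. DFD's semantics of hyper-terms is then

$$[\![\mathbf t]\!]\mathbf s=\prod_{k\in\mathbb N}[\![\mathbf t(k)]\!]\mathbf s(k).$$

We write $\mathrm{mods}(\mathbf t)$ for the finite set of pairs $(x,k)$ with $k\in\mathrm{supp}(\mathbf t)$ and $x\in\mathrm{mods}(\mathbf t(k))$.

### 3.2 Hyper-assertions

We identify predicates with sets. A *hyper-assertion* $P$, $R$ or $\Gamma$ is a set of hyper-stores. A *postcondition* $Q$ is a set of hyper-outcomes that is *upward closed*: replacing return values $\bot$ by integers preserves membership.

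We bind return values with $\lambda\mathbf r$, and regard a hyper-assertion as a postcondition that does not read them. Connectives are interpreted pointwise, $\vdash$ is inclusion, and $\dashv\vdash$ is equality. The expression $x(i)$ is the value of $x$ in the store at $i$. For a predicate $A$ on single stores, $A@i$ says that the store at $i$ satisfies $A$.

Let $X$ be a hyper-assertion or a postcondition.

- $\mathrm{idx}(X)$ is the set of $k$ such that changing the entry at $k$ alone can change the truth of $X$. For a postcondition, this entry includes the return value.
- $\mathrm{pvar}(X)$ is the set of $(x,k)$ such that changing $x(k)$ alone can change the truth of $X$.
- $X$ *ignores* $K$ if its truth is unaffected by arbitrary simultaneous changes on $K$.
- $\Pi_K X$ holds at $\mathbf a$ if $X$ holds at some family that agrees with $\mathbf a$ outside $K$.
- $X[\pi]$ holds at $\mathbf a$ if $X$ holds at $\mathbf a\circ\pi$. For postconditions, $\pi$ must be finite-to-one so that supports stay finite. Bijections and the maps $j\mapsto i$ qualify.

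By making changes one at a time, we obtain:

> **(F)** Finitely many changes outside $\mathrm{idx}(X)$, or outside $\mathrm{pvar}(X)$, do not affect the truth of $X$.

Besides the usual rules for connectives and quantifiers, LHC has the following *assertion laws*. Here and below, $\Longrightarrow$ separates the premises of a rule from its conclusion.

$$
\begin{array}{ll}
\text{idx} & \Gamma\vdash P\ \Longrightarrow\ \Gamma[\pi]\vdash P[\pi]\\
\text{idx-pvar} & (x(i)=v)[\pi]\dashv\vdash x(\pi(i))=v\\
\text{idx-ex, -conj, -impl} & [\pi]\text{ commutes with }\exists,\ \land,\ \Rightarrow\\
\text{idx-irrel} & P[\pi]\dashv\vdash P\quad\text{if }P\text{ ignores }\{k:\pi(k)\ne k\}\quad\textbf{(C2)}\\
\text{proj} & \Gamma\vdash P\ \Longrightarrow\ \Pi_I\Gamma\vdash\Pi_IP\\
\text{proj-intro} & P\vdash\Pi_IP\\
\text{proj-merge} & \Pi_I\Pi_JP\dashv\vdash\Pi_{I\cup J}P\\
\text{proj-irrel} & \Pi_IP\vdash P\quad\text{if }P\text{ ignores }I\quad\textbf{(C2)}\\
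\text{proj-store} & \exists\vec v.\,P(\vec v)\vdash\Pi_{\{i\}}\exists\vec v.\,(P(\vec v)\land\vec x(i)=\vec v)
\end{array}
$$

In proj-store, $\vec x$ is a list of distinct variables of the same length as $\vec v$, and $i\notin\mathrm{idx}(P(\vec v))$ for every $\vec v$.

## 4 The Program Logic

**Definition 4.1 (Weakest precondition and projectability).** The assertion $\mathsf{wp}\,\mathbf t\,\{Q\}$ holds at $\mathbf s$ if $[\![\mathbf t]\!]\mathbf s\subseteq Q$. The assertion $\mathsf{proj}(\mathbf t)$ holds at $\mathbf s$ if $[\![\mathbf t]\!]\mathbf s\ne\emptyset$. The hyper-triple $\{P\}\,\mathbf t\,\{Q\}$ is valid if $P\vdash\mathsf{wp}\,\mathbf t\,\{Q\}$.

The rules below are DFD's, under their names and including those in their appendix. A rule applies only when the unions in it are defined. A $\lambda$-expression inside $\mathsf{wp}\,\mathbf t$ need only be defined on return values with the same support as $\mathbf t$.

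### 4.1 Structural Rules

$$
\begin{array}{ll}
\text{wp-triv} & \vdash\mathsf{wp}\,\mathbf t\,\{\mathsf{True}\}\\
\text{wp-cons} & Q\vdash Q'\ \Longrightarrow\ \mathsf{wp}\,\mathbf t\,\{Q\}\vdash\mathsf{wp}\,\mathbf t\,\{Q'\}\\
\text{wp-all} & \forall a.\,\mathsf{wp}\,\mathbf t\,\{Q_a\}\dashv\vdash\mathsf{wp}\,\mathbf t\,\{\forall a.\,Q_a\}\\
\text{proj-elim} & (\mathsf{proj}(\mathbf t)\Rightarrow\mathsf{wp}\,\mathbf t\,\{Q\})\vdash\mathsf{wp}\,\mathbf t\,\{Q\}\\
\text{wp-subst} & x(i)=v\land\mathsf{wp}\,([i:t[v/x]]\cdot\mathbf t')\,\{Q\}\vdash\mathsf{wp}\,([i:t]\cdot\mathbf t')\,\{Q\}\quad\text{if }x\notin\mathrm{mods}(t)\\
\text{wp-idx} & (\mathsf{wp}\,\mathbf t\,\{Q\})[\pi]\vdash\mathsf{wp}\,(\mathbf t\circ\pi^{-1})\,\{Q[\pi]\}\quad\text{if }\pi\text{ is bijective}\quad\textbf{(C3)}
\end{array}
$$

Three further rules assume $\mathrm{pvar}(P)\cap\mathrm{mods}(\mathbf t)=\emptyset$:

$$
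\begin{array}{ll}
\text{wp-frame} & P\land\mathsf{wp}\,\mathbf t\,\{Q\}\vdash\mathsf{wp}\,\mathbf t\,\{P\land Q\}\\
\text{wp-impl-r} & (P\Rightarrow\mathsf{wp}\,\mathbf t\,\{Q\})\dashv\vdash\mathsf{wp}\,\mathbf t\,\{P\Rightarrow Q\}\\
\text{wp-elim} & \mathsf{wp}\,\mathbf t\,\{P\}\dashv\vdash(\mathsf{proj}(\mathbf t)\Rightarrow P)
\end{array}
$$

### 4.2 The Lockstep Rules

In the next four rules, $\mathbf t,\mathbf t',\mathbf e,\mathbf g$ and the family of variables $\mathbf x$ have a common finite support $I$. Program constructs apply componentwise on $I$. The hyper-term $\mathbf t_{\mathbf b}$ has entry $\mathbf t(i)$ where $\mathbf b(i)\ne0$ and entry $\mathbf t'(i)$ where $\mathbf b(i)=0$. The formulas $\mathbf b=_I0$ and $\mathbf b\ne_I0$ assert the stated relation at every $i\in I$.

$$
\begin{array}{ll}
\text{wp-seq} & \mathsf{wp}\,\mathbf t\,\{\mathsf{wp}\,\mathbf t'\,\{Q\}\}\dashv\vdash\mathsf{wp}\,(\mathbf t;\mathbf t')\,\{Q\}\\
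\text{wp-if} & \mathsf{wp}\,\mathbf g\,\{\lambda\mathbf b.\,\mathsf{wp}\,\mathbf t_{\mathbf b}\,\{Q\}\}\dashv\vdash\mathsf{wp}\,(\mathtt{if}\ \mathbf g\ \mathtt{then}\ \mathbf t\ \mathtt{else}\ \mathbf t')\,\{Q\}\\
\text{wp-assign} & \mathsf{wp}\,\mathbf e\,\{Q\}\vdash\mathsf{wp}\,(\mathbf x:=\mathbf e)\,\{\lambda\mathbf r.\,Q(\mathbf r)\land\bigwedge_{i\in I}\mathbf r(i)=x_i(i)\}\\
&\qquad\text{if }\mathbf x=[i:x_i]_{i\in I}\text{ and no }(x_i,i)\text{ is in }\mathrm{pvar}(Q)\\
\text{wp-while} & P\vdash\mathsf{wp}\,\mathbf g\,\{\lambda\mathbf b.\,(\mathbf b=_I0\land R)\lor(\mathbf b\ne_I0\land\mathsf{wp}\,\mathbf t\,\{P\})\}\\
&\qquad\Longrightarrow\ P\vdash\mathsf{wp}\,(\mathtt{while}\ \mathbf g\ \mathtt{do}\ \mathbf t)\,\{R\}\quad\text{if }I\ne\emptyset\quad\textbf{(C4)}
\end{array}
$$

The refinement $t_1\preceq t_2$ holds at $s$ if $[\![t_1]\!]s\subseteq[\![t_2]\!]s$. The rules for refinement and for primitive expressions are:

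$$
\begin{array}{ll}
\text{wp-refine} & (t_1\preceq t_2)@i\land\mathsf{wp}\,([i:t_2]\cdot\mathbf t)\,\{Q\}\vdash\mathsf{wp}\,([i:t_1]\cdot\mathbf t)\,\{Q\}\\
\text{wp-val} & \vdash\mathsf{wp}\,[i:v]\,\{\lambda\mathbf r.\,\mathbf r(i)=v\}\\
\text{wp-var} & \vdash\mathsf{wp}\,[i:x]\,\{\lambda\mathbf r.\,\mathbf r(i)=x(i)\}\\
\text{wp-prim} & \vdash\mathsf{wp}\,[i:v_1\oplus v_2]\,\{\lambda\mathbf r.\,\mathbf r(i)=v_1\oplus v_2\}\\
\text{wp-prim} & \mathsf{wp}\,[i:e_1]\,\{\lambda\mathbf v.\,\mathsf{wp}\,[i:e_2]\,\{\lambda\mathbf w.\,\mathsf{wp}\,[i:\mathbf v(i)\oplus\mathbf w(i)]\,\{Q\}\}\}\vdash\mathsf{wp}\,[i:e_1\oplus e_2]\,\{Q\}
\end{array}
$$

### 4.3 The Hyper-structure Rules

$$
\begin{array}{ll}
\text{wp-nest} & \mathsf{wp}\,\mathbf t_1\,\{\lambda\mathbf v.\,\mathsf{wp}\,\mathbf t_2\,\{\lambda\mathbf w.\,Q(\mathbf v\cdot\mathbf w)\}\}\dashv\vdash\mathsf{wp}\,(\mathbf t_1\cdot\mathbf t_2)\,\{Q\}\\
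\text{wp-conj} & \mathsf{wp}\,\mathbf t_1\,\{Q_1\}\land\mathsf{wp}\,\mathbf t_2\,\{Q_2\}\vdash\mathsf{wp}\,(\mathbf t_1+\mathbf t_2)\,\{Q_1\land Q_2\}\\
&\qquad\text{if }\mathrm{idx}(Q_1)\cap\mathrm{supp}(\mathbf t_2)\subseteq\mathrm{supp}(\mathbf t_1)\text{ and }\mathrm{idx}(Q_2)\cap\mathrm{supp}(\mathbf t_1)\subseteq\mathrm{supp}(\mathbf t_2)\\
\text{wp-proj} & \Pi_I\big(\mathsf{proj}(\mathbf t_2)\Rightarrow(\mathsf{proj}(\mathbf t_1)\land\mathsf{wp}\,(\mathbf t_1\cdot\mathbf t_2)\,\{Q\})\big)\vdash\mathsf{wp}\,\mathbf t_2\,\{\Pi_IQ\}\\
&\qquad\text{if }I=\mathrm{supp}(\mathbf t_1)
\end{array}
$$

### 4.4 The Reindexing Rules

In these rules, $\pi$ is $j\mapsto i$.

$$
\begin{array}{ll}
\text{wp-idx-pass} & (\mathsf{wp}\,\mathbf t\,\{Q\})[\pi]\vdash\mathsf{wp}\,\mathbf t\,\{Q[\pi]\}\quad\text{if }i,j\notin\mathrm{supp}(\mathbf t)\\
\text{wp-idx-swap} & (\mathsf{wp}\,([j:t]\cdot\mathbf t')\,\{Q\})[\pi]\vdash\mathsf{wp}\,([i:t]\cdot\mathbf t')\,\{Q[\pi]\}\quad\text{if }i\notin\mathrm{idx}(Q)\\
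\text{wp-idx-merge} & (\mathsf{wp}\,([i:t,\,j:t]\cdot\mathbf t')\,\{Q\})[\pi]\vdash\mathsf{wp}\,([i:t]\cdot\mathbf t')\,\{Q[\pi]\}\\
\text{wp-idx-post} & \Gamma\vdash\mathsf{wp}\,\mathbf t\,\{Q\}\ \Longrightarrow\ \Gamma\vdash\mathsf{wp}\,\mathbf t\,\{Q[\pi]\}\quad\text{if }j\notin\mathrm{supp}(\mathbf t)\cup\mathrm{idx}(\Gamma)
\end{array}
$$

## 5 Soundness

**Theorem 5.1 (Soundness).** *With corrections (C1)–(C4), every primitive rule of LHC, as listed in Sections 3.2 and 4, is sound. Hence every hyper-triple derivable from valid assumptions is valid.*

### 5.1 Transfer

**Lemma 5.2 (Transfer).** *Let $\pi$ be finite-to-one, and let the hyper-terms $\mathbf t$ and $\mathbf u\circ\pi$ agree outside $K$. Then*

$$\big(\Pi_K(\mathsf{proj}(\mathbf t|_K)\land\mathsf{wp}\,\mathbf t\,\{Q\})\big)[\pi]\ \vdash\ \mathsf{wp}\,\mathbf u\,\{(\Pi_KQ)[\pi]\}.$$

*Proof.* Suppose the left side holds at $\mathbf s$. This gives $\boldsymbol\sigma$, equal to $\mathbf s\circ\pi$ outside $K$, with $[\![\mathbf t]\!]\boldsymbol\sigma\subseteq Q$, and it gives some $\mathbf p\in[\![\mathbf t|_K]\!]\boldsymbol\sigma$. Let $\mathbf o\in[\![\mathbf u]\!]\mathbf s$. For $k\notin K$,

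$$\mathbf o(\pi k)\in[\![\mathbf u(\pi k)]\!]\mathbf s(\pi k)=[\![\mathbf t(k)]\!]\boldsymbol\sigma(k).$$

Hence $(\mathbf o\circ\pi)[K\leftarrow\mathbf p]\in[\![\mathbf t]\!]\boldsymbol\sigma\subseteq Q$, and so $\mathbf o\circ\pi\in\Pi_KQ$. ∎

**Corollary 5.3.** *If $\pi$ is finite-to-one and $\mathbf t$ agrees with $\mathbf u\circ\pi$ on $\mathrm{supp}(\mathbf t)\cup\mathrm{idx}(Q)$, then*

$$(\mathsf{wp}\,\mathbf t\,\{Q\})[\pi]\vdash\mathsf{wp}\,\mathbf u\,\{Q[\pi]\}.$$

*Proof.* Apply Lemma 5.2 with $K$ the finite set on which $\mathbf t$ and $\mathbf u\circ\pi$ differ. Since $\mathbf t$ is idle on $K$, the assertion $\mathsf{proj}(\mathbf t|_K)$ is true. The projection on the left only weakens the hypothesis, and $\Pi_KQ=Q$ by (F). ∎

**Lemma 5.4 (Soundness of the transfer instances).** *The rules wp-idx, wp-idx-pass, wp-idx-merge, wp-idx-swap, wp-conj and wp-proj are sound.*

*Proof.* Instantiate Corollary 5.3 as follows.

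| Rule | $\pi$ | $\mathbf t$ | $\mathbf u$ | Where $\mathbf t$ and $\mathbf u\circ\pi$ differ |
|---|---|---|---|---|
| wp-idx | bijective | $\mathbf t$ | $\mathbf t\circ\pi^{-1}$ | nowhere |
| wp-idx-pass | $j\mapsto i$ | $\mathbf t$ | $\mathbf t$ | nowhere |
| wp-idx-merge | $j\mapsto i$ | $[i:t,\,j:t]\cdot\mathbf t'$ | $[i:t]\cdot\mathbf t'$ | nowhere |
| wp-idx-swap | $j\mapsto i$ | $[j:t]\cdot\mathbf t'$ | $[i:t]\cdot\mathbf t'$ | $\{i\}\setminus\{j\}$ |
| wp-conj | identity | $\mathbf t_1$ | $\mathbf t_1+\mathbf t_2$ | $\mathrm{supp}(\mathbf t_2)\setminus\mathrm{supp}(\mathbf t_1)$ |

In each row, $\mathbf t$ is idle on the set in the last column. The side condition of the rule makes that set disjoint from the indices of the postcondition. The last row gives $\mathsf{wp}\,(\mathbf t_1+\mathbf t_2)\,\{Q_1\}$. By symmetry the same holds for $Q_2$, and hence for $Q_1\land Q_2$.

For wp-proj, use Lemma 5.2 with $\pi$ the identity, $K=I$, $\mathbf t=\mathbf t_1\cdot\mathbf t_2$ and $\mathbf u=\mathbf t_2$. This is the rule without its guard $\mathsf{proj}(\mathbf t_2)$. The guard ignores $I$, so it can be dropped where it holds. Where it fails, the conclusion is vacuous. ∎

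### 5.2 The Remaining Rules

**Lemma 5.5 (Soundness of the two-stage rules).** *The rules wp-seq, wp-if, wp-nest and wp-assign are sound.*

*Proof.* Choosing a witness in each coordinate gives the distributive law

$$\prod_k\ \bigcup_{p\in A_k}F_k(p)\ =\ \bigcup_{\mathbf p\in\prod_kA_k}\ \prod_kF_k(\mathbf p(k)).$$

The outcome set of the hyper-term on the right of each rule has the form on the left of this law. Here $\prod_kA_k$ is the outcome set of the first stage in the table below, and $F_k(p)=\{p\}$ at indices not listed.

| Rule | First stage | Indices $k$ | $F_k(v,s)$ |
|---|---|---|---|
| wp-seq | $\mathbf t$ | $I$ | $[\![\mathbf t'(k)]\!]s$ |
| wp-if | $\mathbf g$ | $I$ | $[\![\mathbf t(k)]\!]s$ if $v\ne0$, otherwise $[\![\mathbf t'(k)]\!]s$ |
| wp-nest | $\mathbf t_1$ | $\mathrm{supp}(\mathbf t_2)$ | $[\![\mathbf t_2(k)]\!]s$ |
| wp-assign | $\mathbf e$ | $I$ | $\{(v,s[x_k:v])\}$ |

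The right side of the rule therefore holds exactly when, for every first-stage outcome $\mathbf p=(\mathbf v,\mathbf s')$, the product $\prod_kF_k(\mathbf p(k))$ lies in its postcondition.

For wp-seq and wp-if, this product is $[\![\mathbf t']\!]\mathbf s'$ and $[\![\mathbf t_{\mathbf v}]\!]\mathbf s'$ respectively. For wp-nest, it is $[\![\mathbf t_2]\!]\mathbf s'$ with the return values $\mathbf v$ added. In these three cases we have obtained the left side of the rule.

For wp-assign, the product is the single point obtained from $\mathbf p$ by writing $\mathbf v(i)$ to each $x_i(i)$. It satisfies the required equations, and by (F) it lies in $Q$ if $\mathbf p$ does. ∎

*Proof of Theorem 5.1.* We check the rules not covered by Lemmas 5.4 and 5.5.

**Assertion laws.** The rules for connectives hold pointwise. The operation $[\pi]$ is a preimage, so it preserves inclusions and connectives and turns $x(i)$ into $x(\pi(i))$. The operation $\Pi_I$ closes a set under changes on $I$, which gives proj, proj-intro, proj-merge and proj-irrel. For idx-irrel, $\mathbf s$ and $\mathbf s\circ\pi$ differ only at indices that $\pi$ moves. For proj-store, write the witness $\vec v$ to $\vec x(i)$.

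**Structural rules.** The rules wp-triv, wp-cons, wp-all and proj-elim are immediate from Definition 4.1. If $\mathrm{pvar}(P)\cap\mathrm{mods}(\mathbf t)=\emptyset$, then by (F) the truth value of $P$ throughout $[\![\mathbf t]\!]\mathbf s$ is its truth value at $\mathbf s$. We may thus replace $P$ by $\mathsf{True}$ or $\mathsf{False}$ in wp-frame, wp-impl-r and wp-elim, and each becomes immediate.

**Rules acting on one component.** The rules wp-val, wp-var and wp-prim restate clauses of Section 3.1. The rules wp-refine and wp-subst replace one factor of the product by a subset. For wp-subst, this is because $x$ holds $v$ throughout any run of $t$. Replacing each read of $x$ by $v$ gives a run of $t[v/x]$ with the same outcome.

**Rule wp-idx-post.** Let $\mathbf s\in\Gamma$ and $\mathbf o\in[\![\mathbf t]\!]\mathbf s$, and let $\sigma$ be the store of $\mathbf o(i)$. Since $j\notin\mathrm{idx}(\Gamma)$, we have $\mathbf s[j:\sigma]\in\Gamma$. Since $\mathbf t$ is idle at $j$,

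$$\mathbf o[j:(\bot,\sigma)]\in[\![\mathbf t]\!](\mathbf s[j:\sigma])\subseteq Q.$$

Upward closure gives $\mathbf o\circ\pi=\mathbf o[j:\mathbf o(i)]\in Q$.

**Rule wp-while.** Fix $i_0\in I$. Take terminating runs of the loops from $\mathbf s\in P$ to $\mathbf s'$. We prove $\mathbf s'\in R$ by induction on the number of iterations at $i_0$. The first guard evaluations form some $(\mathbf b,\mathbf s_1)\in[\![\mathbf g]\!]\mathbf s$, and the premise leaves two cases.

- If $\mathbf b=_I0$ and $\mathbf s_1\in R$, all loops exit and $\mathbf s'=\mathbf s_1$.
- If $\mathbf b\ne_I0$ and $[\![\mathbf t]\!]\mathbf s_1\subseteq P$, all loops execute their bodies and reach some $\mathbf s_2\in P$. The remaining runs lead from $\mathbf s_2$ to $\mathbf s'$ with one fewer iteration at $i_0$, so the induction hypothesis applies. ∎

### 5.3 Relative Completeness

DFD also prove completeness relative to Hoare logic. We follow their strategy of conjoining the strongest specifications of the components.

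**Theorem 5.6 (Relative Completeness).** *Suppose that derivations may use valid Hoare triples, placed at any single index, and valid $\mathsf{wp}$-free entailments, with semantic predicates such as $P$ and $Q$ treated as atoms. Then every valid hyper-triple $\{P\}\,\mathbf t\,\{Q\}$ is derivable.*

*Proof.* Let $E_{\mathbf s}$ be the assertion $\{\mathbf s\}$. Since $P\vdash\exists\mathbf s\in P.\,E_{\mathbf s}$, it suffices to derive $E_{\mathbf s}\vdash\mathsf{wp}\,\mathbf t\,\{Q\}$ for each $\mathbf s\in P$.

For $i\in\mathrm{supp}(\mathbf t)$, put $Q_i=\{\mathbf o:\mathbf o(i)\in[\![\mathbf t(i)]\!]\mathbf s(i)\}$. Then $\mathrm{idx}(Q_i)\subseteq\{i\}$, and a valid Hoare triple gives $E_{\mathbf s}\vdash\mathsf{wp}\,[i:\mathbf t(i)]\,\{Q_i\}$. Let $R$ say that the hyper-store agrees with $\mathbf s$ outside $\mathrm{supp}(\mathbf t)$. By wp-triv, wp-conj and wp-frame,

$$E_{\mathbf s}\vdash\mathsf{wp}\,\mathbf t\,\Big\{R\land\bigwedge_iQ_i\Big\}.$$

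Take any point of this postcondition and erase its return values outside $\mathrm{supp}(\mathbf t)$. The result lies in $[\![\mathbf t]\!]\mathbf s\subseteq Q$, so the point itself lies in $Q$ by upward closure. Apply wp-cons. ∎

## 6 Discussion

### 6.1 The Four Corrections

We refer to the extended version of DFD from September 2022.

**(C1) The value of a sequence.** The printed semantics lets $t;t'$ return any value. Take $Q=\lambda\mathbf r.\,\mathbf r(1)=0$. Then $\mathsf{wp}\,[1:\mathtt{skip}]\,\{\mathsf{wp}\,[1:0]\,\{Q\}\}$ is true but $\mathsf{wp}\,[1:\mathtt{skip};0]\,\{Q\}$ is false, contradicting wp-seq. We changed the semantics in order to keep the rule. One may instead keep the semantics and restrict wp-seq to postconditions that do not read return values. Our proof covers that choice too, because the final stores are the same and no other rule depends on which value a sequence returns.

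**(C2) Infinitely many irrelevant indices.** The printed idx-irrel and proj-irrel require only that the affected indices lie outside $\mathrm{idx}(P)$. Let $P$ say that $x(k)=0$ for all but finitely many $k$. Then $\mathrm{idx}(P)=\emptyset$. However, $\Pi_{\mathbb N}P$ is $\mathsf{True}$, and $P[\pi]$ is $x(0)=0$ when $\pi$ is constantly $0$. Both printed rules therefore fail. By (F), our side conditions coincide with the printed ones whenever the affected set is finite or $P$ is determined by finitely many stores.

The same $P$ refutes DFD's auxiliary lemma that an assertion is determined by the variables in $\mathrm{pvar}(P)$. The rules they prove with that lemma remain sound for all assertions. Section 5 needs only (F), because $\mathrm{mods}(\mathbf t)$ is finite.

**(C3) The direction of a renaming.** The printed wp-idx has $\mathbf t\circ\pi$ where we have $\mathbf t\circ\pi^{-1}$. Let $\pi$ be the cycle $1\mapsto2\mapsto3\mapsto1$. From the valid assertion $\mathsf{wp}\,[1:x:=0]\,\{x(1)=0\}$, the printed rule yields the invalid $\mathsf{wp}\,[3:x:=0]\,\{x(2)=0\}$. The two versions agree when $\pi$ is an involution.

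**(C4) An empty family of loops.** If $I=\emptyset$, $P=\mathsf{True}$ and $R=\mathsf{False}$, the premise of wp-while holds and its conclusion fails.

### 6.2 Comparison with the Original Proof

DFD use two auxiliary lemmas and seventeen lemmas about individual primitive rules, and leave the other rules as routine. The main saving here is Lemma 5.2.

Five of the six rules it covers have their own semantic proofs in DFD. Here they are rows of a table, and their side conditions are instances of the single condition in Corollary 5.3. That corollary makes no distinction between bijective and non-bijective reindexings, or between active and idle indices $i$ and $j$.

The sixth rule, wp-proj, has a five-step derivation in DFD that relies on wp-nest, wp-elim, proj-elim and the projection laws. Here it needs none of those rules. DFD also invoke upward closure for wp-conj and wp-idx-swap, whereas our soundness proof uses it only for wp-idx-post.

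The arguments for wp-idx-post and wp-while are those of DFD, and the checks of the standard Hoare-style rules are routine. We claim no novelty for these parts or for the strategy of Theorem 5.6.

## 7 Related Work

*Relational program logics.* Benton [2004] developed a Hoare logic for pairs of programs, and Sousa and Dillig [2016] treated arbitrary fixed arities. The closest work to ours is DFD, to whom the model and the rules are due. Both operations in Lemma 5.2 occur separately in their proofs: they copy a run for wp-idx-merge and overwrite coordinates for wp-conj. Our contribution is the common statement and the resulting proof. We know of no earlier proof that obtains the six rules from one statement.

*Successors of LHC.* LGTM [Gladshtein et al. 2024] is a separation logic with parametrised arities and rules that transform index sets. Its soundness is mechanised in Coq. Bluebell [Bao et al. 2025] has probabilistic versions of wp-nest and wp-conj, each with its own soundness proof. Relational Hyper Hoare Logic [Dardinier et al. 2026] allows arbitrary quantifier alternation, uses non-injective reindexing in its rule for branching, and is mechanised in Lean. These works prove soundness for different calculi over richer models.

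*Algebraic accounts.* The principle behind Lemma 5.2 is familiar from the calculus of relations: every relation commutes laxly with copying and discarding [Carboni and Walters 1987], and a total relation commutes exactly with discarding. Rules of relational Hoare logic have been derived from Kleene algebra [Antonopoulos et al. 2023] and from monoidal categories [Bonchi et al. 2025]. Our proof works directly with products of sets and uses no result from these theories.

## 8 Conclusion and Future Work

After four local corrections, LHC has a short soundness proof in which one lemma accounts for conjunction, projection and four forms of reindexing. Corollary 5.3 also gives a single rule for arbitrary finite-to-one reindexings, which may be convenient in an implementation. We have not mechanised the proof. Doing so, and testing whether the transfer lemma extends to heap-manipulating programs, are natural next steps.

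## A Derived Rules

DFD list six derived rules, none of which is needed above. The rule wp-rename inherits (C3). The rules wp-skip and wp-indirect need a proviso that DFD do not state: the postcondition must not read return values that the rule discards. We include these provisos below.

**wp-empty.** $P\dashv\vdash\mathsf{wp}\,[\,]\,\{P\}$.

*Proof.* The empty hyper-term has a single outcome, whose hyper-store is the initial one. ∎

**wp-skip.** $\mathsf{wp}\,(\mathbf t\cdot[i:\mathtt{skip}])\,\{Q\}\dashv\vdash\mathsf{wp}\,\mathbf t\,\{Q\}$, provided $Q$ does not read the return value at $i$.

*Proof.* The two outcome sets coincide once that value is erased. ∎

**wp-impl-l.** If $\mathrm{pvar}(P)\cap\mathrm{mods}(\mathbf t)=\emptyset$, then $\mathsf{proj}(\mathbf t)\land\mathsf{wp}\,\mathbf t\,\{Q\Rightarrow P\}\vdash(\mathsf{wp}\,\mathbf t\,\{Q\}\Rightarrow P)$.

*Proof.* The two weakest preconditions give $\mathsf{wp}\,\mathbf t\,\{P\}$. Apply wp-elim. ∎

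**wp-rename.** If $\Gamma\vdash\mathsf{wp}\,\mathbf t\,\{Q\}$ and $\pi$ is bijective, then $\Gamma[\pi]\vdash\mathsf{wp}\,(\mathbf t\circ\pi^{-1})\,\{Q[\pi]\}$.

*Proof.* Apply idx and wp-idx. ∎

**wp-seq-plus.** Let $\mathbf t$ and $\mathbf t'$ have the same support. If $\Gamma\vdash\mathsf{wp}\,(\mathbf t\cdot\mathbf t_1)\,\{\mathsf{wp}\,(\mathbf t'\cdot\mathbf t_2)\,\{Q\}\}$, then $\Gamma\vdash\mathsf{wp}\,((\mathbf t;\mathbf t')\cdot\mathbf t_1\cdot\mathbf t_2)\,\{Q\}$.

*Proof.* Take an outcome of the hyper-term in the conclusion and erase the return values of $\mathbf t_1$. Coordinate by coordinate, the result is reached by running $\mathbf t\cdot\mathbf t_1$ and then $\mathbf t'\cdot\mathbf t_2$, so it lies in $Q$. Upward closure restores the erased values. ∎

**wp-indirect.** Let $j\notin\mathrm{idx}(\Gamma)\cup\mathrm{supp}(\mathbf t)\cup\{i\}$, and suppose no $Q_v$ reads the return values of $\mathbf t$. Assume $\Gamma\vdash\mathsf{wp}\,[i:t_1]\,\{\exists v.\,A_v@i\}$ and, for every $v$,

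$$\Gamma\land A_v@j\vdash\mathsf{wp}\,([i:t_1,\,j:t_2]\cdot\mathbf t)\,\{A_v@i\Rightarrow Q_v\}.$$

Then

$$\Gamma\vdash\mathsf{wp}\,([i:t_1]\cdot\mathbf t)\,\big\{\exists v.\ A_v@i\land\mathsf{wp}\,[i:t_2]\,\{(\Pi_{\{i\}}Q_v)[j\mapsto i]\}\big\}.$$

*Proof.* Let $\mathbf s\in\Gamma$ and $\mathbf o=(\mathbf r,\mathbf s')\in[\![[i:t_1]\cdot\mathbf t]\!]\mathbf s$. The first premise gives $v$ such that $A_v$ holds at $\mathbf s'(i)$. Let $\mathbf q\in[\![[i:t_2]]\!]\mathbf s'$. The second premise, applied at $\mathbf s[j:\mathbf s'(i)]$, gives $\mathbf o[j:\mathbf q(i)]\in Q_v$. Outside $i$, this family agrees with $\mathbf q[j:\mathbf q(i)]$ except for the return values of $\mathbf t$. Hence $\mathbf q\in(\Pi_{\{i\}}Q_v)[j\mapsto i]$. ∎
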